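# The Price of the Standard Dual in Generalized Fractional Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barros, Frenk, Schaible and Zhang gave two algorithms for minimizing the largest of $m$ ratios, one based on a partial dual and one on the standard dual. In the linear case the second depends on how the problem is written, and with exponentially many variables it can coincide with the first. We determine what smaller formulations can achieve. A formulation has $N$ variables on a simplex, positive denominator coefficients and any number of linear constraints, and it preserves the values of all numerators and denominators. Let $\kappa\ge64$ bound the quotient of the largest and the smallest denominator. For each $\varepsilon\le m^{-m}$ we construct a program and a starting value from which the partial dual algorithm terminates within $m$ iterations, whereas the standard dual algorithm needs $\Omega(\kappa m\ln(1/\varepsilon)/\ln N)$ iterations to reach accuracy $\varepsilon$ on *every* formulation with $N\le\exp(m/2400)$. Once $N$ exceeds a polynomial threshold, an explicit formulation attains this bound. Above such a threshold we also show that, with the best formulation and multipliers, a standard dual step is shorter than a partial dual step by a worst-case factor $\Theta(1+m\ln\ln\kappa/\ln N)$.

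**Key words:** Generalized fractional programming, Dinkelbach-type algorithm, duality, extended formulations, lower bounds.

## 1. Introduction

A generalized fractional program asks for a point at which the largest of several ratios is smallest. In the linear case, with positive denominator coefficients, its standard dual is a program of the same kind (Crouzeix *et al.*, 1983; Jagannathan and Schaible, 1983), to which the Dinkelbach-type algorithm can be applied (Crouzeix *et al.*, 1985). Barros *et al.* (1996a) introduced an algorithm for a partial dual, in which only the ratios receive multipliers. Barros *et al.* (1996b) then extended the standard dual algorithm to convex programs and compared the two methods. Their Theorem 5 gives a linear rate, their Lemma 10 shows that a standard dual step never exceeds the corresponding partial dual step, and their experiments favor the partial dual.

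This leaves open whether the standard dual is itself at fault, or only the description of the problem. The partial dual algorithm does not depend on that description. The standard dual does, and when the variables are weights on the vertices of the feasible set the two algorithms are identical. One may therefore hope to close the gap with a moderate number of extra variables, while keeping the explicit objective function that makes the standard dual attractive.

We show that this is impossible in general. From a common starting value the partial dual algorithm can stop within $m$ iterations while the standard dual algorithm needs exponentially many on every formulation of subexponential size. This holds even if the formulation and the multipliers are chosen with knowledge of the solution. We also construct matching formulations. Together these results determine, up to constants and in the ranges stated below, how far reformulation can improve the linear rate of Barros *et al.* (1996b) and how far it can reverse their comparison of steps.

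Later work includes a proximal dual method (El Haffari and Roubi, 2017) and accelerations for a single ratio (Dadush *et al.*, 2020; Chen *et al.*, 2025). We know of no earlier iteration bound for these methods that holds over all formulations. Our tools come from the theory of extended formulations (Yannakakis, 1991), which Braun *et al.* (2015) adapted to fractional objectives. The view of a formulation as a randomized message appears in Faenza *et al.* (2015) and Fiorini *et al.* (2015), and Braverman and Moitra (2013) bound size by information. Our entropy argument follows the one for random access codes (Ambainis *et al.*, 2002). Our feasible sets, however, do have small formulations. What they lack is a small formulation on which the algorithm is fast.

Section 2 describes the algorithms and the admissible formulations. The lower bounds are proved in Section 3 and the upper bounds in Section 4. Section 5 treats boxes in place of simplices, and Section 6 discusses the scope of the results.

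## 2. Two Dual Algorithms

Let $\mathcal X\subset\mathbb R^n$ be a nonempty polytope and let $f,g:\mathbb R^n\to\mathbb R^m$ be affine, with $g>0$ on $\mathcal X$. Consider

$$\vartheta:=\min_{x\in\mathcal X}\max_{1\le i\le m}\frac{f_i(x)}{g_i(x)}.\tag{P}$$

Let $\delta$ and $\Delta$ be the smallest and largest values of the $g_i$ on $\mathcal X$, and let $\kappa\ge\max\{64,\Delta/\delta\}$. The unit simplex of $\mathbb R^k$ is denoted by $\Sigma_k$. All constants in $O$, $\Omega$ and $\Theta$ are absolute.

For $y\in\Sigma_m$ put

$$F(y,\lambda):=\min_{x\in\mathcal X}y^\top(f(x)-\lambda g(x)),\qquad c(y):=\min_{x\in\mathcal X}\frac{y^\top f(x)}{y^\top g(x)}\le\vartheta .$$

Let $F(\lambda):=\max_yF(y,\lambda)$, with set of maximizers $Y(\lambda)$. By the minimax theorem, $F(\lambda)=\min_x\max_i(f_i(x)-\lambda g_i(x))$. Hence $\vartheta$ is the only zero of $F$, and for $\lambda<\vartheta$ and $y\in Y(\lambda)$,

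$$F(\lambda)\ge\delta(\vartheta-\lambda),\qquad c(y)-\lambda\ge F(\lambda)/\Delta\ge(\vartheta-\lambda)/\kappa.\tag{1}$$

ALGORITHM 1 (partial dual).

**Step** 0. Choose $\lambda_0<\vartheta$ and set $k:=0$.

**Step** 1. If $\lambda_k=\vartheta$, stop. Otherwise choose $y\in Y(\lambda_k)$.

**Step** 2. Set $\lambda_{k+1}:=c(y)$, increase $k$ and return to Step 1.

The standard dual requires a description of (P) by matrices.

DEFINITION 1. A *formulation of size $N$* of (P) consists of matrices $A,B\in\mathbb R^{m\times N}$ with $B>0$, and a matrix $C$ with $N$ columns, such that

$$\{(As,Bs):s\in\Sigma_N,\ Cs\le0\}=\{(f(x),g(x)):x\in\mathcal X\}.$$

A feasible $s$ with $(As,Bs)=(f(x),g(x))$ is a *lift* of $x$.

This is the form $(P_0)$ of Barros *et al.* (1996b, Section 3.2) under their positivity assumption $(A_2')$, with arbitrary extra variables and constraints. Its standard dual maximizes

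$$d(y,z):=\min_{1\le j\le N}\frac{(y^\top A+z^\top C)_j}{(y^\top B)_j}$$

over $y\in\Sigma_m$ and $z\ge0$. Thus $N$ is the number of ratios in the dual.

Write $\omega:=y^\top(A-\lambda B)+z^\top C$. The parametric dual problem at $\lambda$ maximizes $\min_j\omega_j$. Linear programming duality gives $\max_{z\ge0}\min_j\omega_j=F(y,\lambda)$. So $(y,z)$ is *optimal at $\lambda$* exactly when $y\in Y(\lambda)$ and $\omega_j\ge F(\lambda)$ for all $j$. Algorithm 3 of Barros *et al.* (1996b) now takes the following form.

ALGORITHM 2 (standard dual).

**Step** 0. Choose $\lambda_0<\vartheta$ and set $k:=0$.

**Step** 1. If $\lambda_k=\vartheta$, stop. Otherwise choose $(y,z)$ optimal at $\lambda_k$.

**Step** 2. Set $\lambda_{k+1}:=d(y,z)$, increase $k$ and return to Step 1.

A run has reached *accuracy* $\varepsilon$ when $\vartheta-\lambda_k\le\varepsilon(\vartheta-\lambda_0)$. The next lemma shows that one large coefficient can shorten a step, however little weight a lift puts on its column.

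LEMMA 2. *Let $(y,z)$ be optimal at $\lambda<\vartheta$. Then*

$$F(\lambda)/\max_{i,j}B_{ij}\le d(y,z)-\lambda\le c(y)-\lambda.$$

*If $x$ minimizes $y^\top(f-\lambda g)$ on $\mathcal X$ and $s$ is a lift of $x$, then*

$$d(y,z)-\lambda\le\frac{F(\lambda)}{\max\{(y^\top B)_j:s_j>0\}}\le\frac{F(\lambda)}{y^\top g(x)}.\tag{2}$$

*Proof.* We have $d(y,z)-\lambda=\min_j\omega_j/(y^\top B)_j$, which gives the first inequality. A lift $s$ of any $x$ satisfies $d(y,z)\,y^\top g(x)\le y^\top f(x)+z^\top Cs\le y^\top f(x)$, which gives the second. If $x$ is a minimizer, then $\omega s=F(\lambda)+z^\top Cs\le F(\lambda)$. Hence $\omega_j=F(\lambda)$ whenever $s_j>0$, and (2) follows. ∎

## 3. Lower Bounds for All Small Formulations

By (2), a long step requires the lifts of a minimizer to use only coefficients that are not much larger than the true denominators. We first show that a small formulation cannot achieve this for many independent denominators at once.

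LEMMA 3. *Let $t>0$, let $b_1,\dots,b_p\in\mathbb R^N_+$, and let $s(u)\in\Sigma_N$ be given for each $u\in\{0,\dots,L\}^p$, where $L\ge1$. Suppose that positive numbers $\gamma_{la}$ satisfy*

1. *$b_l^\top s(u)=\gamma_{l,u_l}$ for all $l$ and $u$;*
2. *$\gamma_{l1}\ge8\gamma_{l0}$, and $\gamma_{l,a+1}\ge2\gamma_{la}$ for $1\le a<L$;*
3. *$b_{lj}\le t\gamma_{l,u_l}$ whenever $u_l\ge1$ and $s_j(u)>0$.*

*Then $p\le8t\ln N/\ln(1+L/2)$. In particular, $p\le20\,t\ln N$.*

*Proof.* Let $U_1,\dots,U_p$ be independent, each equal to $0$ with probability $1/2$ and otherwise uniform on $\{1,\dots,L\}$. Draw a column $J$ from the distribution $s(U)$.

Given $J=j$, form a guess $D_l$ of $U_l$ as follows. Each $a\ge1$ with $b_{lj}\le t\gamma_{la}$ is chosen with probability $b_{lj}/(2t\gamma_{la})$. By condition 2 these probabilities sum to at most one. With the remaining probability let $D_l=0$. The three conditions give

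$$\Pr(D_l=U_l\ge1)=\frac1{4t},\qquad \Pr(U_l=0<D_l)\le\frac12\sum_{a\ge1}\frac{\gamma_{l0}}{2t\gamma_{la}}\le\frac1{16t}.$$

Let $R(a,a')$ equal $1+L/2$ if $a=a'\ge1$, equal $1/2$ if $a=0<a'$, and equal $1$ otherwise. For each $a'$ the numbers $\Pr(U_l=a)R(a,a')$ sum to one over $a$. Since relative entropy is nonnegative, the mutual information satisfies

$$\mathrm I(U_l;D_l)\ge\mathbb E\ln R(U_l,D_l)\ge\frac{\ln(1+L/2)}{4t}-\frac{\ln2}{16t}\ge\frac{\ln(1+L/2)}{8t}.$$

Independence of the $U_l$ and the data processing inequality yield

$$\ln N\ge \mathrm I(U;J)\ge\sum_l\mathrm I(U_l;J)\ge\sum_l\mathrm I(U_l;D_l).$$

This proves the first bound. The second uses $8/\ln(3/2)<20$. ∎

Every formulation of the programs below has $N\ge2$, so the assumption $N\le\exp(m/2400)$ implies $m>1600$.

### 3.1. A Common Starting Value

In the first program, Algorithm 1 jumps from one short interval of parameter values to the next. A small formulation must miss many of these jumps, and progress between the intervals is very slow.

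THEOREM 4. *Let $m\ge4$, $\kappa\ge64$ and $0<\varepsilon\le m^{-m}$. There is a program (P) on a box, with $n\le m$, $\Delta/\delta=\kappa$ and $\vartheta=0$, for which the following hold when $\lambda_0=-1$.*

*(a) Algorithm 1 reaches $\vartheta$ within $m$ iterations.*

*(b) On every formulation of size $N\le\exp(m/2400)$, every run of Algorithm 2 needs at least*

$$10^{-5}\,\frac{\kappa\,m}{\ln N}\,\ln\frac1\varepsilon$$

*iterations to reach accuracy $\varepsilon$.*

*Proof.* Put $q:=\lfloor(m-1)/3\rfloor$ and $\rho:=\varepsilon^{1/q}\le m^{-3}$, and write $e=-\lambda$. Divide $[0,1]$ into the *gaps* $G_l:=[2\rho^l,\rho^{l-1}/2]$, $1\le l\le q$, and the *windows*

$$W_0:=[1/2,1],\qquad W_l:=[\rho^l/2,2\rho^l]\quad(0<l<q),\qquad W_q:=[0,2\rho^q].$$

Define

$$\varphi(e):=e+2\rho\sum_\beta\max\{e-\beta,0\},$$

where $\beta$ runs over the endpoints of the gaps. On each of the $2q+1$ intervals $I$ we have $\varphi(e)=\sigma_I(e-r_I)$, with $1\le\sigma_I<3/2$ and $r_I\ge0$. Elsewhere on $[0,1]$ this line lies strictly below $\varphi$.

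For $I=W_q$ we have $r_I=0$. For $I=W_l$ with $l<q$, the endpoints $\beta\le\rho^l/2$ have a sum in $[\rho^l/2,\rho^l)$. Therefore

$$\sigma_Ir_I\ge\rho^{l+1},\qquad \tfrac23\rho^{l+1}<r_I<2\rho^{l+1}.\tag{3}$$

*The program.* There is one variable for each interval $I$.

- A window has one ratio. As its variable runs over $[0,1]$, the pair (numerator, denominator) moves affinely from $(2,1/8)$ to $(-\sigma_Ir_I,\sigma_I)$.
- A gap has a variable $\xi\in[1/8-\sigma_I,\ \kappa/8-\sigma_I]$ and the two ratios $(-\sigma_Ir_I\pm2\xi)/(\sigma_I+\xi)$.

At most two constant ratios $(-2)/1$ bring the total to $m$. They never receive positive weight. Clearly $\Delta/\delta=\kappa$.

Let $0\le e\le1$, and let $y_I$ be the total weight that $y$ gives to the ratios of $I$. A window contributes $y_I\sigma_I(e-r_I)$ to $F(y,-e)$, attained at the upper end of its variable. A gap with weights $y_+,y_-$ contributes the minimum over $\xi$ of

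$$y_I\sigma_I(e-r_I)+(2y_+-2y_-+ey_I)\,\xi .$$

Since $\xi=0$ is an interior point, this minimum is at most $y_I\sigma_I(e-r_I)$. Equality holds exactly when $y_\pm=y_I(1/2\mp e/4)$. In that case $y_\pm\ge y_I/4$ and every $\xi$ is a minimizer.

It follows that $F(-e)=\varphi(e)$ and $\vartheta=0$. Moreover, each $y\in Y(-e)$ gives weight only to intervals containing $e$, and splits the weight of a gap as just described.

*Proof of (a).* If $e$ lies in a window $I$ and in no gap, then $y_I=1$ and $c(y)=-r_I$. By (3), Algorithm 1 visits the interiors of $W_1,\dots,W_q$ in turn and then reaches $0$.

*Proof of (b).* Fix a formulation and a lift of each vertex of the box. Let $b_I$ be the mean of the one or two rows of $B$ belonging to $I$. Let $\gamma_I$ be the largest value of the denominator of $I$, which is $\sigma_I$ for a window and $\kappa/8$ for a gap.

Call $I$ *$t$-flat* if $b_{Ij}\le t\gamma_I$ for every column $j$ used by the lift of a vertex at which this denominator equals $\gamma_I$. Apply Lemma 3 with $L=1$ to the $t$-flat intervals, holding the other variables at fixed endpoints. It shows that at most $20t\ln N$ intervals are $t$-flat.

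Take $t:=q/(80\ln N)$. Since $q\ge m/4$, we have $t\ge4$. Hence at most $q/4$ intervals are $t$-flat, and at most $q/4$ are $4$-flat. So for at least $q/2$ indices $l\in\{1,\dots,q\}$, the window $W_{l-1}$ is not $4$-flat and the gap $G_l$ is not $t$-flat. Fix such an $l$.

Consider an iteration from $e$ to $e'$. Some interval $I$ containing $e$ has $y_I\ge1/2$. At most one window has positive weight, and every vertex at which its variable is at the upper end is a minimizer in the sense of Lemma 2. We obtain three estimates.

- If $I$ is a gap, (2) gives $e-e'\le\varphi(e)/(\kappa/16)\le e/2$.
- If $I$ is a window that is not $4$-flat, (2) gives $e-e'\le\sigma_Ie/(2\sigma_I)=e/2$.
- If $I=W_k$ with $k<q$, put all window variables at their upper ends and all gap variables at $0$. Evaluating the ratio in $c(y)$ there and using (3) gives
$$e'\ge-c(y)\ge\frac{\sum_{I'}y_{I'}\sigma_{I'}r_{I'}}{\sum_{I'}y_{I'}\sigma_{I'}}\ge\frac{\rho^{k+1}}3 .$$

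Thus $e\ge\rho^{l-1}/2$ implies $e'\ge\rho^{l-1}/4$. The run therefore enters the interior of $G_l$ at a value of at least $\rho^{l-1}/4$.

In that interior every vertex is a minimizer, and $y^\top B\ge b_{G_l}/2$. As $G_l$ is not $t$-flat, (2) gives

$$e-e'\le\frac{\varphi(e)}{t\kappa/16}\le\frac{24}{t\kappa}\,e .$$

Each such iteration lowers $\ln e$ by at most $48/(t\kappa)$. Reaching $2\rho^l$ therefore takes at least

$$\frac{t\kappa}{48}\ln\frac1{8\rho}\ge\frac{t\kappa}{96}\ln\frac1\rho$$

iterations, all starting in the interior of $G_l$, where $e>\varepsilon$. Summing over at least $q/2$ indices gives $t\kappa\ln(1/\varepsilon)/192$. Finally, $t\ge m/(320\ln N)$. ∎

For large $m$ one may take $\kappa=2^m$ and $\rho=m^{-4}$. The data then have length polynomial in $m$, while the bound in (b) is exponential. Some exponential restriction on $N$ is necessary: the vertex formulation has size at most $2^m$ and turns Algorithm 2 into Algorithm 1.

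### 3.2. Arbitrary Starting Values

In Theorem 4 the starting value is favorable to Algorithm 1. The next program is easy for that algorithm from every starting value. It also measures the loss in a single step.

THEOREM 5. *Let $m\ge2$ and $\kappa\ge64$. There is a program (P) with $n=2m$, $\Delta/\delta\le\kappa$ and $\vartheta>0$ that has the following properties.*

*(a) Every run of Algorithm 1, from any starting value, reaches $\vartheta$ within $m$ iterations.*

*(b) For every formulation, of any size $N$, there is a $\lambda<\vartheta$ at which every optimal $(y,z)$ satisfies*

$$\frac{c(y)-\lambda}{d(y,z)-\lambda}=\Omega\Big(1+\frac{m\ln\ln\kappa}{\ln N}\Big).$$

*(c) If $N\le\exp(m/2400)$, every run of Algorithm 2 from $\lambda_0=0$ needs $\Omega(m^2\ln\kappa\,\ln\ln\kappa/\ln N)$ iterations to reach accuracy $\kappa^{-2m}$.*

*Proof.* Put $H:=\lfloor\log_2\kappa\rfloor-3\ge3$, $w_i:=4^{-H(i-1)}$ and $r_i:=w_1+\dots+w_i<2$, with $r_0:=0$. Let $P_i$ be the convex hull of $(4,1/8)$ and the points

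$$v_{ia}:=\big(2^ar_i+w_i(2^{-a}-2^{-H}),\ 2^a\big),\qquad0\le a\le H.$$

Let $\mathcal X:=P_1\times\dots\times P_m$, and let $(f_i,g_i)$ be the coordinates in the $i$th factor. The minimum of $f_i/g_i$ is $r_i$, attained at $v_{iH}$. Hence $\vartheta=r_m$.

With $F_i(\lambda):=\min_{P_i}(f_i-\lambda g_i)$ we have $F(y,\lambda)=\sum_iy_iF_i(\lambda)$. So each $y\in Y(\lambda)$ is supported on the indices maximizing $F_i(\lambda)$. For $\lambda<\vartheta$ all these indices have $r_i>\lambda$, and $c(y)$ is at least the smallest of their $r_i$. Each iteration of Algorithm 1 thus reaches or passes another $r_i$, which proves (a).

*The parametric problem.* Let $0\le\lambda<\vartheta$, $\theta_i:=(r_i-\lambda)/w_i$ and $\theta_*:=4^{-H}/2$. The point $(4,1/8)$ is never a minimizer in this range. Hence $F_i(\lambda)=w_i\psi(\theta_i)$, where

$$\psi(\theta):=\min_{0\le a\le H}\,(2^a\theta+2^{-a}-2^{-H}).$$

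Level $a$ attains this minimum on $[4^{-a}/2,\ 2\cdot4^{-a}]$. Level $0$ also attains it for all larger $\theta$, and level $H$ for all smaller $\theta$. Consequently $\psi(\theta)\le3\cdot2^a\theta$ whenever $\theta\ge\theta_*$ and $a$ is minimizing.

We claim that

$$\theta_i\ge\theta_*\quad\Longrightarrow\quad y_k=0\ \text{ for all }k>i\text{ and }y\in Y(\lambda).\tag{4}$$

Indeed, evaluation at $v_{k0}$ gives $F_k(\lambda)\le w_i\theta_i+2w_{i+1}=w_i(\theta_i+4\theta_*)$. On the other hand, $\psi(\theta)-\theta$ is nondecreasing and equals $(2^H-1)\theta_*\ge7\theta_*$ at $\theta_*$. So $F_k(\lambda)<F_i(\lambda)$.

*One iteration.* Fix a formulation. Choose a lift of each point whose odd factors are at $v_{iH}$ and whose even factors are among the points defining $P_i$. For even $i$, call level $a$ of $i$ *$t$-flat* if $B_{ij}\le t2^a$ for every column $j$ used by a chosen lift of a point with $i$th factor $v_{ia}$.

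Let $i$ be even, and consider an iteration that takes $\theta_i=\theta\ge\theta_*$ to $\theta'$. If $y_i\le1/2$, evaluation at $(v_{1H},\dots,v_{mH})$ and (4) give

$$c(y)\le\sum_ky_kr_k\le(r_{i-1}+r_i)/2,\qquad\text{so}\qquad\theta'\ge1/2.\tag{5}$$

If $y_i>1/2$, then (4) forces $\theta_{i-1}<\theta_*$. Hence $\lambda>r_{i-2}$, the vector $y$ is supported on $\{i-1,i\}$, and $v_{i-1,H}$ is minimizing in its factor. Let $a$ be a minimizing level of $i$. Every chosen point with $i$th factor $v_{ia}$ is then a minimizer in the sense of Lemma 2. If level $a$ is not $t$-flat, (2) gives

$$\theta-\theta'\le\frac{\psi(\theta)}{y_i\,t\,2^a}\le\frac{3\theta}{t\,y_i}.\tag{6}$$

When $\theta_*\le\theta\le1$ we have $\lambda\ge r_{i-1}$, and therefore $y_i=1$.

*Counting.* Take $t:=m\ln(1+H/4)/(80\ln N)$. Apply Lemma 3 with $L=\lceil H/2\rceil$, letting the value $u_l=0$ stand for the point $(4,1/8)$. It shows that at most $m/10$ even indices have $H/2$ or more $t$-flat levels among $1,\dots,H$.

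In particular, some level $a\ge1$ of some even $i$ is not $t$-flat. At $\theta_i=4^{-a}$ we have $c(y)=r_i$, so by (6) the quotient in (b) is at least $t/3$. It is also at least $1$ by Lemma 2. This proves (b).

Under the assumption of (c), Lemma 3 with $L=1$ shows that at most $240\ln N\le m/10$ even indices have any $12$-flat level. So at least $m/4$ even indices have no $12$-flat level and have more than $H/2$ levels $a\ge1$ that are not $t$-flat.

Fix such an index and such a level. By (5) and (6), $\theta'\ge\min\{\theta,1\}/2$ whenever $\theta\ge\theta_*$. Since initially $\theta_i\ge1$, the first iterate with $\theta_i\le2\cdot4^{-a}$ has $\theta_i\ge4^{-a}$. By (6), each iteration starting with $\theta_i\in(4^{-a}/2,\ 2\cdot4^{-a}]$ lowers $\theta_i$ by at most $6\cdot4^{-a}/t$. At least $t/12$ iterations therefore start in this range.

These ranges of $\lambda$ are disjoint, and on all of them $\vartheta-\lambda>w_m\theta_*\ge\kappa^{-2m}\vartheta$. The total is at least $mHt/96$, which proves (c). ∎

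## 4. Matching Formulations

To show that these bounds cannot be raised, we divide the ratios into groups and let each variable record rounded denominators for one group. The construction combines the disjunctive lifting of Balas (1998) with averaging over the groups. The latter is the usual device for making several measurements jointly realizable; see Bluhm *et al.* (2022).

PROPOSITION 6. *Let $L\ge1$ and $1\le\nu\le m$ be integers, $q:=\lceil m/\nu\rceil$ and $\alpha:=\kappa^{1/L}$. Every program (P) has a formulation of size at most $(n+1)q(L+1)^\nu$ with $B_{ij}\le q\kappa\delta$ and with the following property. For every $\lambda<\vartheta$ and $y\in Y(\lambda)$ there is a $z$ such that $(y,z)$ is optimal at $\lambda$ and*

$$d(y,z)-\lambda\ge\frac{c(y)-\lambda}{q\alpha}.\tag{7}$$

*Proof.* After an affine embedding we may assume that $\mathcal X=\{x\in\Sigma_{n+1}:Ex\le0\}$ and that $f,g$ are linear. Write $|v|$ for the sum of the entries of $v$.

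Partition the ratios into groups $I_1,\dots,I_q$ of size at most $\nu$. For each $k$ and each $u\in\{0,\dots,L\}^{I_k}$ introduce a block of variables $s^{ku}\in\mathbb R_+^{n+1}$, and abbreviate $x:=\sum_{k,u}s^{ku}$. Let $Cs\le0$ express the following constraints, for all $k$, $u$ and $i\in I_k$:

$$Es^{ku}\le0,\qquad g_i(s^{ku})\ge\delta\alpha^{u_i-1}|s^{ku}|,\tag{8}$$

$$q\sum_us^{ku}=x,\qquad q\sum_u\delta\alpha^{u_i}|s^{ku}|=g_i(x).\tag{9}$$

Define $A$ by $As=f(x)$. On the columns of block $(k,u)$, let row $i$ of $B$ equal $\delta+q\delta(\alpha^{u_i}-1)$ if $i\in I_k$, and $\delta$ otherwise. These entries lie in $[\delta,q\kappa\delta]$.

A feasible $s\in\Sigma_N$ has $x\in\mathcal X$ by (8), and $Bs=g(x)$ by (9). Conversely, let $x\in\mathcal X$. Each $g_i(x)$ is the mean of a distribution on two consecutive numbers among $\delta\alpha^0,\dots,\delta\alpha^L$. Let $(\pi_{ku})_u$ be the product of these distributions over $i\in I_k$. Then $s^{ku}:=\pi_{ku}x/q$ satisfies (8) and (9). Hence we have a formulation.

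Let $y\in Y(\lambda)$ and $\tau:=c(y)-\lambda$. On the cone generated by $\mathcal X$,

$$y^\top(f(v)-\lambda g(v))\ge\max\{F(\lambda)|v|,\ \tau\,y^\top g(v)\}.$$

By (8), $B_{ij}|s^{ku}|\le q\alpha\,g_i(s^{ku})$ for every row $i$ and every column $j$ of block $(k,u)$. Put

$$\eta_j:=\max\{F(\lambda),\ \tau(y^\top B)_j/(q\alpha)\}.$$

Summation over the blocks gives $y^\top(A-\lambda B)s\ge\sum_j\eta_js_j$ for all $s\ge0$ with $Cs\le0$. By Farkas' lemma, some $z\ge0$ has $\omega_j\ge\eta_j$ for all $j$. This pair $(y,z)$ is optimal at $\lambda$ and satisfies (7). ∎

A coarse rounding now matches Theorem 4, and a dyadic rounding matches Theorem 5.

THEOREM 7. *Let $0<\varepsilon\le1/2$ and $N\ge((n+1)m(L+1))^2$, where $L=1$ in (a) and $L=\lceil\log_2\kappa\rceil$ in (b) and (c).*

*(a) Every program (P) has a formulation of size at most $N$ on which every run of Algorithm 2 reaches accuracy $\varepsilon$ within $O(\kappa(1+m/\ln N)\ln(1/\varepsilon))$ iterations.*

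*(b) Every program (P) has a formulation of size at most $N$ in which, for all $\lambda<\vartheta$, each $y\in Y(\lambda)$ extends to an optimal $(y,z)$ with*

$$d(y,z)-\lambda\ge\frac{c(y)-\lambda}t,\qquad t=O\Big(1+\frac{m\ln\ln\kappa}{\ln N}\Big).$$

*(c) Put $\lambda_*:=\vartheta-\varepsilon(\vartheta-\lambda_0)$. Suppose that every run of Algorithm 1 starting in $[\lambda_0,\vartheta)$ reaches or passes $\lambda_*$ within $K$ iterations. With the choices in (b), Algorithm 2 started at $\lambda_0$ does so within $t\,(K(\ln\kappa+3)+\ln(1/\varepsilon))$ iterations.*

*Proof.* In Proposition 6 take $\nu:=\min\{m,\lfloor\ln N/(2\ln(L+1))\rfloor\}\ge1$. The size is at most $(n+1)m\sqrt N\le N$, and

$$q\le1+4m\ln(L+1)/\ln N .$$

By (1) and Lemma 2, each iteration multiplies $\vartheta-\lambda$ by at most $1-1/(q\kappa)$. This gives (a). Part (b) follows from (7) with $t=2q$, since there $\alpha\le2$.

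For (c), let $T(\lambda):=c(Y(\lambda))$. The map $Y$ is upper semicontinuous with nonempty compact convex values, and $c$ is continuous. So $T$ maps compact intervals onto compact intervals. Set $\mu_0:=\lambda_0$ and, while $\mu_k<\lambda_*$,

$$\mu_{k+1}:=\min\big\{\lambda_*,\ \min T([\mu_k,\lambda_*])\big\}.$$

By (1), all elements of $T(\lambda)$ exceed $\lambda$. Hence every $\mu\in[\mu_{k+1},\lambda_*)$ belongs to $T(\lambda)$ for some $\lambda\in[\mu_k,\mu)$. If $\mu_K<\lambda_*$, taking such preimages $K$ times produces a run of Algorithm 1 that contradicts the assumption. So the sequence $(\mu_k)$ reaches $\lambda_*$ in at most $K$ stages.

While $\lambda\in[\mu_k,\mu_{k+1})$, a step of Algorithm 2 is at least $(\mu_{k+1}-\lambda)/t$. After at most

$$\Big\lceil t\ln\frac{\kappa(\vartheta-\mu_k)}{\vartheta-\mu_{k+1}}\Big\rceil$$

steps we therefore have $\mu_{k+1}-\lambda\le(\vartheta-\mu_{k+1})/\kappa$. By (1), each step in this stage is also at least $(\vartheta-\mu_{k+1})/(t\kappa)$, so $\lceil t\rceil$ further steps complete it. Summing over the stages proves (c). ∎

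Part (a) matches Theorem 4(b), and part (b) matches Theorem 5(b). With $K=m$ and $\varepsilon=\kappa^{-2m}$, part (c) matches Theorem 5(c). Parts (b) and (c) require a particular choice of $z$, whose construction uses $c(y)$. They establish sharpness but do not make an iteration cheaper.

## 5. Box Constraints

The experiments of Barros *et al.* (1996b) leave a box undualized. Accordingly, a *box formulation* consists of affine maps $\tilde f,\tilde g,\tilde h$ on $S=[0,1]^N$, with $\tilde g>0$ on $S$, such that $(\tilde f,\tilde g)$ maps $\{s\in S:\tilde h(s)\le0\}$ onto $(f,g)(\mathcal X)$. In Algorithm 2 the minima over columns become minima over $S$. Here no size suffices to close the gap.

PROPOSITION 8. *Let $m\ge5$, $\mathcal X=\Sigma_m$, $f_i(x)=x_i-1/m$ and $g_i(x)=1+(m-1)x_i$. Algorithm 1 reaches $\vartheta=0$ in one iteration from every starting value. On every box formulation, every run of Algorithm 2 satisfies $|\lambda_{k+1}|\ge(1-4/m)|\lambda_k|$.*

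*Proof.* For $\lambda=-e<0$ we have

$$F(y,\lambda)=e-1/m+(1+e(m-1))\min_iy_i .$$

So the only optimal $y$ is uniform. It has $c(y)=0$, and $y^\top(f-\lambda g)$ is constant on $\mathcal X$ with value $F(\lambda)<2e$.

Let $(y,z)$ be optimal at $\lambda$. By linear programming duality $y$ is uniform, and $y^\top(\tilde f-\lambda\tilde g)+z^\top\tilde h$ has minimum $F(\lambda)$ on $S$. As in Lemma 2, the minimizing face contains every lift. Each $\tilde g_i$ therefore takes the value $m$ on this face. The face is centrally symmetric and $\tilde g_i>0$, so $\tilde g_i\ge m/2$ at its center for all $i$. Evaluating the dual ratio at the center gives $d(y,z)-\lambda\le2F(\lambda)/m\le4e/m$. ∎

## 6. Conclusions

The advantage of the partial dual over the standard dual persists under every reformulation of subexponential size in the sense of Definition 1. In the ranges of Theorems 4 and 7(a), the best formulation of size $N$ has worst-case iteration count $\Theta(\kappa m\ln(1/\varepsilon)/\ln N)$, and this count occurs on programs that the partial dual algorithm solves in $m$ iterations. If that algorithm is fast from all starting values, Theorem 7(c) limits the loss to a polynomial in $m$, $\ln\kappa$ and $\ln(1/\varepsilon)$.

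The bounds concern these two algorithms and not the complexity of (P). They use positivity of the denominators on the undualized set. They also keep the parametric function $F$ fixed, as the comparison of Barros *et al.* (1996b) does. Rescaling the ratios or transforming the feasible set projectively changes $F$, and with it both algorithms. The corresponding trade-off for the scaled algorithms remains open.
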